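\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Estimating Learnability on a Random Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
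\maketitle

\begin{abstract}
The usual way to find out how well a model class fits a task is to train it, at a cost in labels that grows with the input dimension. Fewer labels can suffice when they may be queried and only the value of the optimal risk is wanted. For multi-index models under Gaussian inputs, the known dimension-free estimator requires smooth models, and its cost is exponential in the smoothness parameter and in the inverse accuracy $1/\e$. We prove that the optimal risk of any class of functions of $k$ unconstrained affine forms can be estimated with $\mathrm{poly}(k,V,1/\e)$ nonadaptive queries, where $V$ is the metric entropy of the class in dimension $2k$. Nothing is assumed about smoothness or about the labels. In particular, $\mathrm{poly}(m/\e)$ queries suffice for neural network classifiers with $m$ units, whatever their depth, weights and input dimension. The proof rests on a finite de Finetti theorem for rotation invariant matrices whose error does not depend on the number of Gaussian columns.
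\end{abstract}

\section{Introduction}

Before training a model, one would like to know whether any member of its class fits the task. Finding the least risk in a class, without finding a model that attains it, is called estimating learnability \cite{kv}. For classifiers it is also called distance estimation or tolerant testing \cite{prr}. The answer is a single number, so it might be available from a number of labels that does not depend on the input dimension $d$. Independent examples do not allow this, even for halfspaces under Gaussian inputs \cite{bbby}, but chosen queries do.

We study the question for multi-index models, which see a Gaussian input through $k$ linear forms. Dimension-free tests for an exact fit were given for halfspaces in \cite{mors} and for general $k$ in \cite{dmn19}. De, Mossel and Neeman \cite{dmn21} gave the first dimension-free estimator of the best fit. It applies to classes of Gaussian surface area at most $s$ and reaches accuracy $\e$ with $k^{\mathrm{poly}(s/\e)}$ queries. For intersections of $k$ halfspaces this is $k^{\mathrm{poly}(\log k/\e)}$. They suggest that polynomial dependence on $s$ should be possible, and leave it open. Their bound is the best general one we know of, and is still the one applied in recent work \cite{nad}. Agnostic learners for such classes \cite{dkktz,tv} return a hypothesis, and their cost grows with $d$.

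For deep networks even polynomial dependence on $s$ would be too much, since surface area can be exponential in depth \cite{tel}. We show that smoothness can be dispensed with. For a class invariant under affine changes of the input, estimating learnability in any dimension costs only polynomially more than learning in dimension $2k$ (Theorem~\ref{thm:main}). This gives $\mathrm{poly}(k/\e)$ queries for intersections of $k$ halfspaces. It gives $\mathrm{poly}(m/\e)$ queries for ReLU classifiers with $m$ units, where the earlier bound is doubly exponential in depth. The classes in \cite{dmn21} need only be invariant under rotations. For all of them we obtain at most $(ks/\e)^{O(k)}$ queries, which gives the suggested polynomial dependence on $s$ for every fixed $k$ (Theorem~\ref{thm:junta}).

The estimator draws a random subspace, minimizes empirical risk on it, and reports the minimum. Random restriction is a familiar way to estimate an optimum, for dense constraint problems \cite{afkk} and for affine invariant properties over finite fields \cite{hl}. The difficulty is to show that a model chosen after seeing the subspace cannot do much better there than every global model does on the whole space. We prove that the joint law of a random query and of the slightly perturbed fitted features is close, in total variation, to a mixture of laws produced by global affine maps. The perturbation may be exponentially small, and every class of moderate entropy turns out to tolerate a perturbation of that size.

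Section~\ref{sec:gauss} collects facts about Gaussian space, and Section~\ref{sec:est} defines the estimation problem. Section~\ref{sec:main} states and proves the results.

\section{Background}

\subsection{Gaussian Space and Rotatable Matrices}\label{sec:gauss}

We write $\gamma_k$ for the standard Gaussian measure on $\R^k$. A \emph{Gaussian matrix} has independent standard normal entries, and a \emph{frame} is a matrix with orthonormal columns. Rows of a matrix are treated as column vectors. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Total variation distance is $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, and we apply it to random variables through their laws. Logarithms are natural, and $C$ denotes an absolute constant.

Let $\mu\in L^2(\gamma_d;\R^k)$ have Hermite components $\mu_0,\mu_1,\ldots$. If $X,X'\sim\gamma_d$ are jointly Gaussian with cross-covariance $\rho I$, then
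\begin{equation}\label{eq:hermite}
\E\langle \mu(X),\mu(X')\rangle=\sum_{j\ge0}\rho^j\|\mu_j\|_2^2,
\qquad \|\mu_1\|_2=\|\E X\mu(X)^\top\|_F .
\end{equation}
Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$ gives
\begin{equation}\label{eq:tv}
\TV\big(\mathcal N(u,\sigma^2I),\mathcal N(u',\sigma^2I)\big)\le \frac{|u-u'|}{\sigma},
\qquad
\TV\big(\mathcal N(0,tI_k),\gamma_k\big)\le 2\sqrt k\,|t-1| .
\end{equation}
If $a$ is uniform on the unit sphere of $\R^L$ and $B$ is an $L\times k$ frame with $k\le L-4$, then by \cite{df}
\begin{equation}\label{eq:sphere}
\TV\big(\sqrt L\,B^\top a,\gamma_k\big)\le \frac{2(k+3)}{L-k-3}.
\end{equation}
We use Gaussian concentration in two forms \cite{ds}. For $N\sim\gamma_k$ we have $\Pb(|N|>\sqrt k+t)\le e^{-t^2/2}$. For $n\ge k$, all singular values of an $n\times k$ Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

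Independent noise limits both information and degeneracy. If $N\sim\gamma_k$ is independent of $U$, then mutual information satisfies \cite{ct}
\begin{equation}\label{eq:capacity}
I(U;U+\sigma N)\le \frac k2\log\big(1+\E|U|^2/\sigma^2\big).
\end{equation}
If $\bN$ is an $n\times p$ Gaussian matrix independent of $\bH$, and $n\ge 2p+2$, then
\begin{equation}\label{eq:det}
\E\Big[\det\big(\tfrac1n(\bH+\sigma\bN)^\top(\bH+\sigma\bN)\big)^{-1}\Big]\le (2/\sigma^2)^p .
\end{equation}
To see \eqref{eq:det}, write the Gram determinant as the product of the squared distances from each column to the span of the preceding ones. Given $\bH$ and the first $j$ columns, the next squared distance stochastically dominates $\sigma^2\chi^2_{n-j}$, and $\E[1/\chi^2_{n-j}]=1/(n-j-2)\le 2/n$.

\begin{definition}
A random matrix $\mathbf Z$ is \emph{rotatable} if $O\mathbf Z$ has the law of $\mathbf Z$ for every orthogonal matrix $O$. It is \emph{rotatable given} a random variable $\xi$ if $(\xi,O\mathbf Z)$ has the law of $(\xi,\mathbf Z)$ for every such $O$.
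\end{definition}

Maxwell's theorem says that a rotatable matrix with at least two rows, all independent, has Gaussian rows. Without independence, finite de Finetti theorems say that one row of a rotatable $L\times p$ matrix is within $O(p/L)$ of a Gaussian mixture \cite{df,del}. We will have $p=d+k$ with $d$ arbitrarily larger than $L$, so these bounds do not apply. We will use instead that $d$ of the columns are exactly Gaussian.

\subsection{Estimating Learnability}\label{sec:est}

A \emph{task} consists of the input law $\gamma_d$ and an arbitrary Markov kernel $\Pb(dy\mid x)$ for the labels. A query at $x\in\R^d$ returns an independent draw from $\Pb(\cdot\mid x)$. Fix a measurable cost $c(y,u)\in[0,1]$ that is $1$-Lipschitz in the prediction $u\in[0,1]$, and put
$$
\ell(x,u)=\int c(y,u)\,\Pb(dy\mid x),\qquad
\err(h)=\int \ell(x,h(x))\,d\gamma_d(x),\qquad
\opt(\Hc)=\inf_{h\in\Hc}\err(h).
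$$
For Boolean labels $y=f(x)$ and cost $|y-u|$, the number $\opt(\Hc)$ is the distance from $f$ to $\Hc$.

\begin{definition}
A class $\Hc$ is \emph{$(\e,\alpha)$-estimable with $M$ queries} if a randomized algorithm, choosing $M$ query points before it sees any label, outputs for every task a number within $\e$ of $\opt(\Hc)$ with probability at least $1-\alpha$.
\end{definition}

\begin{definition}\label{def:index}
Let $\Gc$ be a nonempty set of Borel functions $\R^k\to[0,1]$. The \emph{$k$-index class} it generates in dimension $d$ is
$$
\Hc_d=\big\{x\mapsto G(A^\top x+b):\ G\in\Gc,\ A\in\R^{d\times k},\ b\in\R^k\big\}.
$$
Its \emph{entropy} $V(\e)$ is the logarithm of the largest size of a subset of $\Hc_{2k}$ whose pairwise $L^1(\gamma_{2k})$ distances exceed $\e$.
\end{definition}

\begin{remark}\label{rem:entropy}
The entropy refers only to dimension $2k$. If a Boolean class $\Hc_{2k}$ has VC dimension $D\ge1$, then $V(\e)=O(D\log(2/\e))$ \cite{haus}. If it can be learned under $\gamma_{2k}$ to error $\e/2$ with probability $1/2$ from $M$ noiseless examples, then $V(\e)=O(M+1)$ \cite{bi}.
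\end{remark}

\section{Random Subspace Theorem}\label{sec:main}

In Section~\ref{sec:thm} we state the main theorem and derive it, together with its variant for rotation invariant classes, from three lemmas. The lemmas are proved in Section~\ref{sec:lem}.

\subsection{The Theorem}\label{sec:thm}

\begin{theorem}\label{thm:main}
Let $\e,\alpha\in(0,1/2)$, and consider a $k$-index class with $V(\e/64)<\infty$. For every $d$, the class $\Hc_d$ is $(\e,\alpha)$-estimable with
$$
\big(k+V(\e/64)+1/\e\big)^{C}\log(1/\alpha)
$$
queries, where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
Fix a feedforward architecture with $m$ units and a thresholded output, in which each unit that reads the input does so through an unconstrained affine form. Its classifiers form a $k$-index class with $k\le m$. In dimension $2k$ there are $O(m^2)$ parameters. The VC dimension is therefore polynomial in $m$, for ReLU or threshold units by \cite{bhlm} and for sigmoid units by \cite{km}. By Remark~\ref{rem:entropy}, $\mathrm{poly}(m/\e)\log(1/\alpha)$ queries suffice. Intersections of $k$ halfspaces are a $k$-index subclass of such a class with $m=k+1$, so the same bound holds for them.
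\end{remark}

All parameters will be functions of one even integer $q\ge k$. We assume throughout that $q$ exceeds a sufficiently large absolute constant, and set
\begin{equation}\label{eq:param}
\sigma=e^{-q},\qquad n=q^{17},\qquad L=q^{129}.
\end{equation}
Here $L$ is the dimension of the subspace, $\sigma$ is the size of a perturbation added to the features, and $n$ appears only in the analysis.

We bound the optimal risk on the subspace from both sides. A good global model restricts to a good model on the subspace, so for the upper bound we need only show that the perturbation does little harm. That is the first lemma. Its packing argument is a Gaussian version of one used for translates of sets of bounded VC dimension \cite{afz}.

\begin{lemma}\label{lem:stable}
Suppose $q\ge V(\e)$, and let $N,N'\sim\gamma_k$ be independent. Then every $G\in\Hc_k$ satisfies
$$
\E\,|G(N)-G(N+\sigma N')|\le \e+\sigma\sqrt k .
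$$
\end{lemma}

For the lower bound we write the subspace and the fitted features in a random basis, which produces a rotatable matrix. The second lemma is a stable form of Maxwell's theorem, and treats the case of independent rows. The third removes independence by conditioning on some of the rows. In neither is there any restriction on $d$.

\begin{lemma}\label{lem:maxwell}
Let $\nu$ be the law of $(X,U+\sigma N)\in\R^d\times\R^k$, where $X\sim\gamma_d$, $|U|\le e^q$, and $N\sim\gamma_k$ is independent of $(X,U)$. Suppose that $\nu^{\otimes 2n}$, as a law on matrices with $2n$ rows, is within total variation $1/n$ of a rotatable law. Then there are $A\in\R^{d\times k}$ and a positive definite $\Sigma\in\R^{k\times k}$ such that
$$
\TV\big(\nu,\ (X,A^\top X+\Sigma^{1/2}N)\big)\le 7q^{-3/2}.
$$
\end{lemma}

\begin{lemma}\label{lem:definetti}
Let $\bX$ be an $L\times d$ Gaussian matrix, let $\bU$ be a random $L\times k$ matrix with rows of norm at most $e^q$, and let $\xi$ take at most $e^q$ values. Suppose that $[\bX,\bU]$ is rotatable given $\xi$. Let $\bN$ be an independent $L\times k$ Gaussian matrix, and let $(X_i,T_i)$ be the rows of $[\bX,\bU+\sigma\bN]$. Then there is a random triple $(\xi',A,\Sigma)$, with $\xi'$ distributed as $\xi$ and $\Sigma$ positive definite, such that
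$$
\TV\big((\xi,X_1,T_1),\ (\xi',X,A^\top X+\Sigma^{1/2}N)\big)\le 1/q ,
$$
where $(X,N)\sim\gamma_d\otimes\gamma_k$ is independent of the triple.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We obtain accuracy $64\e$ using $V(\e)$, and the statement follows by rescaling $\e$. Take the least permitted $q\ge\max\{k,V(\e),1/\e\}$.

\emph{The estimator.} The class $\Hc_k$ embeds isometrically in $\Hc_{2k}$. It therefore contains a set $\Gc_0$ of size at most $e^q$ that comes within $\e$ of each of its members in $L^1(\gamma_k)$. Let $\Bc_0$ be a maximal $(\sigma/q)$-separated set of $L\times k$ frames in Frobenius norm. By comparison of volumes, $\log|\Bc_0|\le Lk\log(1+2q\sqrt k/\sigma)\le 2Lq^2$. Put $M=\lceil \e^{-2}\log(2|\Gc_0||\Bc_0|)\rceil=O(q^{133})$.

Draw independently an $L\times d$ Gaussian matrix $W$, uniform unit vectors $a_1,\ldots,a_M\in\R^L$, and $N_1,\ldots,N_M\sim\gamma_k$. Query the label $y_i$ at $W^\top a_i$, and output
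$$
\hat r=\min_{G\in\Gc_0,\ B\in\Bc_0}\ \frac1M\sum_{i=1}^M c\big(y_i,G(\sqrt L\,B^\top a_i+\sigma N_i)\big).
$$
Its population counterpart is the following function of $W$:
$$
r^*=\min_{G\in\Gc_0,\ B\in\Bc_0}\ \E_{a,N}\,\ell\big(W^\top a,G(\sqrt L\,B^\top a+\sigma N)\big).
$$
Given $W$ the summands in $\hat r$ are independent, so the Hoeffding bound for a maximum of finitely many averages gives $\E|\hat r-r^*|\le\e$. Writing $\opt=\opt(\Hc_d)$, we claim that
\begin{equation}\label{eq:two}
\E(r^*-\opt)_+\le 7\e\qquad\text{and}\qquad \E r^*\ge\opt-\e .
\end{equation}
Since $|t|=2t_+-t$, these bounds give $\E|\hat r-\opt|\le16\e$. The error then exceeds $64\e$ with probability at most $1/4$, and the median of $O(\log(1/\alpha))$ independent runs proves the theorem.

\emph{The upper bound.} Fix $h(x)=G_0(A^\top x+b)$ in $\Hc_d$ with $\err(h)\le\opt+\e$, and put $r_W(h)=\E_a\,\ell(W^\top a,h(W^\top a))$. For fixed unit vectors $a,a'$, the points $W^\top a$ and $W^\top a'$ have law $\gamma_d$ and cross-covariance $\langle a,a'\rangle I$. Hence \eqref{eq:hermite} gives
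\begin{equation}\label{eq:fixed}
\E\, r_W(h)=\err(h),\qquad \operatorname{Var} r_W(h)\le\E|\langle a,a'\rangle|\le L^{-1/2},
\end{equation}
where $a,a'$ are now independent and uniform.

Fix $W$ and factor $WA=B_1K$, with $B_1$ an $L\times k$ frame. Then $h(W^\top a)=G_1(u)$, where $u=\sqrt L\,B_1^\top a$ and $G_1(u)=G_0(K^\top u/\sqrt L+b)$. We have $G_1\in\Hc_k$. Choose $G\in\Gc_0$ within $\e$ of $G_1$ and $B\in\Bc_0$ within $\sigma/q$ of $B_1$. The vector $u'=\sqrt L\,B^\top a$ satisfies $\E_a|u-u'|\le\sigma/q$. We use \eqref{eq:tv} to replace $u'$ by $u$, then \eqref{eq:sphere} to make $u$ Gaussian, and then Lemma~\ref{lem:stable}:
$$
\E_{a,N}|G_1(u)-G(u'+\sigma N)|\le \frac1q+\frac{2(k+3)}{L-k-3}+\e+(\e+\sigma\sqrt k)\le5\e .
$$
The cost is $1$-Lipschitz, so $r^*\le r_W(h)+5\e$ for every $W$. With \eqref{eq:fixed} and $L^{-1/4}\le\e$, this proves the first half of \eqref{eq:two}.

\emph{The lower bound.} Let $(G,B)$ be the first pair, in a fixed ordering, that attains $r^*$. It is a measurable function of $W$. Let $O$ be an independent Haar orthogonal $L\times L$ matrix, and set
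$$
\xi=G,\qquad \bX=OW,\qquad \bU=\sqrt L\,OB .
$$
Then $\bX$ is a Gaussian matrix, the rows of $\bU$ have norm at most $\sqrt L\le e^q$, and $[\bX,\bU]$ is rotatable given $\xi$. The first row $a$ of $O$ is uniform and independent of $W$, and $(X_1,U_1)=(W^\top a,\sqrt L\,B^\top a)$. Lemma~\ref{lem:definetti} therefore gives a triple $(G',A,\Sigma)$ with $G'\in\Gc_0$ and
\begin{equation}\label{eq:lower}
\E r^*=\E\,\ell\big(X_1,G(T_1)\big)\ge \E\,\ell\big(X,G'(A^\top X+\Sigma^{1/2}N)\big)-1/q .
\end{equation}
Condition on $(G',A,\Sigma,N)$, which is independent of $X$. The function $x\mapsto G'(A^\top x+\Sigma^{1/2}N)$ belongs to $\Hc_d$, so its risk is at least $\opt$. This proves the second half of \eqref{eq:two}.
\end{proof}

A bound on surface area is not preserved by affine maps, so the classes of \cite{dmn21} need a separate statement. The Gaussian surface area of a Boolean function $\one_E$ is $\liminf_{t\downarrow0}\gamma_k(E_t\setminus E)/t$, where $E_t$ is the $t$-neighborhood of $E$. Put $P_\theta G(u)=\E\,G(u\cos\theta+N\sin\theta)$. We use the inequality of Pisier and Ledoux (\cite{led}; see \cite[Proposition 2.8]{dmn21}): if $G$ has surface area at most $s$, then $\|G-P_\theta G\|_{L^1(\gamma_k)}\le Cs\theta$ for $0<\theta\le1$.

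\begin{theorem}\label{thm:junta}
Let $s\ge1$ and $\e,\alpha\in(0,1/2)$. Let $\Gc$ be any nonempty class of Boolean functions on $\R^k$ of Gaussian surface area at most $s$, and let $V_0(\e)$ be the logarithm of its $\e$-packing number in $L^1(\gamma_k)$. For every $d\ge k$, the class
$$
\{x\mapsto G(A^\top x):\ G\in\Gc,\ A\text{ a }d\times k\text{ frame}\}
$$
is $(\e,\alpha)$-estimable with $(k+s+V_0(\e/C)+1/\e)^C\log(1/\alpha)$ queries. This number is always at most $(ks/\e)^{O(k)}\log(1/\alpha)$.
\end{theorem}

\begin{proof}
It suffices to obtain expected error $O(\e)$. Put $\lambda=Cs/\e$ and $\theta=1/\lambda$. For $G\in\Gc$, the function $P_\theta G$ is within $\e$ of $G$, and is $\lambda$-Lipschitz by \eqref{eq:tv}. Apply $P_\theta$ to a maximal $\e$-separated subset of $\Gc$, and call the result $\Gc_0$. Replacing $\Gc$ by $\Gc_0$ changes the optimal risk by at most $2\e$, so let $\opt$ refer to $\Gc_0$. Take the least permitted $q\ge\max\{V_0(\e),(8k\lambda/\e)^4\}$.

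If $d\le L$, minimize empirical risk on independent examples over $\Gc_0$ and an $(\e/\lambda)$-net of $d\times k$ frames. This finite class has logarithmic size $O(Lq^2)$, so $O(q^{133})$ examples suffice. If $d>L$, use the estimator of Theorem~\ref{thm:main} with the new $\Gc_0$. We verify \eqref{eq:two} up to constant factors.

For the upper bound, fix $h(x)=G(A^\top x)$ with $G\in\Gc_0$, $A$ a frame and $\err(h)\le\opt+\e$. The matrix $WA$ is Gaussian, so the frame $B_1$ in its polar decomposition satisfies
$$
\E\|WA/\sqrt L-B_1\|_F\le\E\|(WA)^\top WA/L-I\|_F\le 2k/\sqrt L .
$$
Rounding $B_1$ to $\Bc_0$ gives $\E(r^*-r_W(h))_+\le\lambda(2k/\sqrt L+\sigma/q+\sigma\sqrt k)\le\e$. Now apply \eqref{eq:fixed}.

For the lower bound we start from \eqref{eq:lower}, and must replace $A$ by a frame. Put $T^*=A^\top X+\Sigma^{1/2}N$ and $\Lambda=A^\top A+\Sigma$. By \eqref{eq:tv} and \eqref{eq:sphere}, $T_1$ is within $1/q$ of $\gamma_k$, so $T^*$ is within $2/q$ of $\gamma_k$. For a unit vector $\omega$, comparing the means of $\cos\langle\omega,\cdot\rangle$ and $\cos\langle\sqrt2\,\omega,\cdot\rangle$ under these two laws gives
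$$
\E\big(e^{-\omega^\top\Lambda\omega/2}-e^{-1/2}\big)^2\le 9/q .
$$
Apply Markov's inequality for $\omega=e_i$ and $\omega=(e_i+e_j)/\sqrt2$, $i<j$. Outside an event of probability $9k^2q^{-1/2}\le\e$, each of these vectors has $|\omega^\top\Lambda\omega-1|\le4q^{-1/4}$, whence $\|\Lambda-I\|_F\le8kq^{-1/4}\le\e/\lambda$. Replacing $T^*$ by $\Lambda^{-1/2}T^*$ then changes the conditional risk by at most $\e$. So, at a cost of $2\e$, we may assume $A^\top A+\Sigma=I$.

Given $(G',A,\Sigma)$, choose a subspace $E$ of dimension $d-k$ orthogonal to the columns of $A$, and a uniform $k$-frame $F$ in $E$. Then $A'=A+F\Sigma^{1/2}$ is a frame, and $A'^\top X=A^\top X+\Sigma^{1/2}F^\top X$. Given $X$, the vector $F^\top X$ is distributed as $k$ coordinates of a uniform point on a sphere in $\R^{d-k}$. The squared radius of this sphere has law $\chi^2_{d-k}$. By \eqref{eq:tv} and \eqref{eq:sphere}, $(X,F^\top X)$ is within $C\sqrt{k/d}\le\e$ of $(X,N)$. Every model $G'(A'^\top x)$ has risk at least $\opt$, so $\E r^*\ge\opt-4\e$.

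It remains to bound $V_0$. A $\lambda$-Lipschitz function into $[0,1]$ is within $3\e$ of a function that vanishes outside the cube of half-side $\sqrt{k/\e}$ and equals a multiple of $\e$ on each cell of a grid of side $\e/(\lambda\sqrt k)$. Counting such functions gives $V_0(8\e)\le(ks/\e)^{O(k)}$.
\end{proof}

\begin{remark}
Both theorems bound queries. Forming the queries takes time linear in $d$, and the final minimization runs over $\exp(\mathrm{poly}(q))$ candidates. We have not optimized the exponents in \eqref{eq:param}. For the class of all functions of surface area at most $s$, the exponent of $s$ in Theorem~\ref{thm:junta} grows with $k$, and we do not know whether it can be made an absolute constant.
\end{remark}

\subsection{Proofs of Lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $\rho(\theta)=\E|G(N)-G(N\cos\theta+N'\sin\theta)|$. For an indicator function, \eqref{eq:hermite} gives $\rho(\theta)=2\sum_j(1-\cos^j\theta)\|G_j\|_2^2$, which is nondecreasing on $[0,\pi/2]$. Integrating over level sets shows that $\rho$ is nondecreasing there for every $G$.

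The functions $(u,u')\mapsto G(u\cos\theta+u'\sin\theta)$ belong to $\Hc_{2k}$. By rotation invariance, those with angles $\theta$ and $\theta'$ are at distance $\rho(|\theta-\theta'|)$. Let $P=e^{V(\e)}$. Among the $P+1$ angles $j\pi/(2P)$, $0\le j\le P$, two must give functions at distance at most $\e$. By monotonicity, $\rho(\theta)\le\e$ for $0\le\theta\le\pi/(2P)$. This range contains $\theta=\arcsin\sigma$, because $\sigma\le1/P$.

For this $\theta$ we have $1-\cos\theta\le\sigma^2$. By \eqref{eq:tv}, the conditional laws of $N\cos\theta+\sigma N'$ and $N+\sigma N'$ given $N$ are within $\sigma|N|$ of each other. Finally, $\E|N|\le\sqrt k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maxwell}]
Put $\eta=1/n$ and $\delta=q^{-5}$. Let $(X,T)$ and $(X_i,T_i)$, $i\le 2n$, be independent with law $\nu$. The hypothesis implies that
\begin{equation}\label{eq:polya}
\TV\Big(\sum_{i=1}^n v_i(X_i,T_i),\ \nu\Big)\le2\eta\qquad\text{for every unit vector }v\in\R^n .
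\end{equation}
We will regress $T$ on $X$ and show that the residual is nearly Gaussian and nearly independent of $X$. Least squares is unsuitable, since an event of probability $\eta$ can dominate the variance. We first find a scale for the residual that ignores such events.

\emph{Step 1: every residual has a scale.} For $A\in\R^{d\times k}$, put $S_A=\frac1n\sum_{i\le n}(T_i-A^\top X_i)(T_i-A^\top X_i)^\top$. Call $(A,\Sigma)$, with $\Sigma$ positive definite, \emph{admissible} if with probability at least $1-2\eta$
\begin{equation}\label{eq:adm}
\max_{i\le n}|\Sigma^{-1/2}(T_i-A^\top X_i)|\le q
\qquad\text{and}\qquad
(1-\delta)\Sigma\preceq S_A\preceq(1+\delta)\Sigma .
\end{equation}
We claim that every $A$ has an admissible $\Sigma$. Let $S_A'$ be defined like $S_A$ from rows $n+1,\ldots,2n$. Consider the event that $S'_A$ is invertible and \eqref{eq:adm} holds with $\Sigma=S_A'$. It is unchanged when the $2n\times k$ matrix of residuals is multiplied on the right by an invertible matrix. For matrices of rank $k$ it therefore depends only on the column space.

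Under a rotatable law, conditioned on the residual matrix having rank $k$, this column space is uniformly distributed, as it is for a Gaussian matrix. For a Gaussian matrix, concentration shows that with probability at least $1-\eta$ both empirical covariances are within $\delta/3$ of $I$ and all rows have norm at most $q/2$. In that case the event holds. Under $\nu^{\otimes2n}$ the rank is almost surely $k$, so the event has probability at least $1-2\eta$. The two halves of the sample are independent, so Fubini's theorem gives a fixed admissible value of $S_A'$.

\emph{Step 2: the smallest scale leaves little linear correlation.} By \eqref{eq:det}, $\E[1/\det S_A]\le(2/\sigma^2)^k$ for all $A$. Hence the infimum of $\det\Sigma$ over admissible pairs is positive. Fix an admissible $(A,\Sigma)$ whose determinant is at most $1+\delta$ times this infimum. An admissible pair $(0,\Sigma_0)$ has $\tr\Sigma_0\le2\E|T|^2\le4e^{2q}$, so
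\begin{equation}\label{eq:detupper}
\det\Sigma\le2(4e^{2q})^k .
\end{equation}
Put $R=\Sigma^{-1/2}(T-A^\top X)$, and define $R_i$ likewise. Write $\bar r=r\one_{|r|\le q}$ for truncation. The average of $\bar R_i\bar R_i^\top$ over $i\le n$ is within $\delta$ of $I$ on \eqref{eq:adm}, and within $q^2$ of $I$ always. Thus
\begin{equation}\label{eq:cov}
\|\E\bar R\bar R^\top-I\|\le\delta+2\eta q^2\le2\delta .
\end{equation}

Let $\Delta=\E X\bar R^\top$ and $A'=A+\Delta\Sigma^{1/2}$, and take $\Sigma'$ admissible for $A'$. With probability at least $1-4\eta$ both pairs satisfy \eqref{eq:adm}, and then
$$
\frac1n\sum_{i\le n}|\bar R_i-\Delta^\top X_i|^2=\tr(\Sigma^{-1}S_{A'})\ge(1-\delta)\tr(\Sigma^{-1}\Sigma')
\ge(1-\delta)k\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/k}\ge(1-\delta)^2k .
$$
Here we used the inequality of arithmetic and geometric means and the choice of $\Sigma$. The left side is nonnegative and has mean $\E|\bar R|^2-\|\Delta\|_F^2$. By \eqref{eq:cov},
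\begin{equation}\label{eq:linear}
\|\Delta\|_F^2\le k(1+2\delta)-k(1-\delta)^2(1-4\eta)\le5q^{-4}.
\end{equation}

\emph{Step 3: there is little nonlinear correlation.} Let $\mu(x)=\E[\bar R\mid X=x]$, so that $|\mu|\le q$ and $\|\mu\|_2^2=\E\langle\mu(X),\bar R\rangle$. For a unit vector $v\in\R^n$ write $(X_v,R_v)=\sum_iv_i(X_i,R_i)$. Take half the entries of $v$ equal to $n^{-1/2}$ and half equal to $-n^{-1/2}$. By \eqref{eq:polya}, $\|\mu\|_2^2\le\E\langle\mu(X_v),\overline{R_v}\rangle+4q^2\eta$.

We have $\overline{R_v}=\sum_iv_i\bar R_i$ unless some $|R_i|>q$ or $|R_v|>q$. These exceptions have probabilities at most $2\eta$ and $4\eta$. The two vectors always differ by at most $2q\sqrt n$. Therefore, by \eqref{eq:hermite},
$$
\|\mu\|_2^2\le\sum_iv_i\,\E\langle\mu(X_v),\mu(X_i)\rangle+16q^2\sqrt n\,\eta
=\sum_{j\ge0}\Big(\sum_iv_i^{j+1}\Big)\|\mu_j\|_2^2+16q^{-13/2}.
$$
The coefficient $\sum_iv_i^{j+1}$ is $0$ for even $j$, is $1$ for $j=1$, and is at most $1/n$ for odd $j\ge3$. Since $\|\mu_1\|_2=\|\Delta\|_F$, \eqref{eq:linear} gives
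\begin{equation}\label{eq:nonlinear}
\|\mu\|_2^2\le5q^{-4}+q^2/n+16q^{-13/2}\le6q^{-4}.
\end{equation}

\emph{Step 4: from correlation to total variation.} We use the two-copy method for typical projections, which goes back to Sudakov \cite{sud}; see also \cite{reeves}. Let $g\sim\gamma_n$ be independent of the sample, and put $Y=n^{-1/2}\sum_{i\le n}g_iR_i$ and $\bX=(X_1,\ldots,X_n)$. We claim that
\begin{equation}\label{eq:local}
\E\,\TV\big(\mathrm{law}(Y\mid\bX,g),\gamma_k\big)\le6q^{-3/2}.
\end{equation}
Write $\varphi_K$ for the centered Gaussian density with covariance $K$, and $\varphi$ for the density of $\gamma_k$. Let $\Ec=\{\max_{i\le n}|R_i|\le q\}$. For $0<\tau\le\delta$ define
$$
p(y)=\one_{|y|\le q}\ \E\big[\one_{\Ec}\,\varphi_{\tau I}(y-Y)\mid\bX,g\big].
$$
This function lies below the conditional density of $Y_\tau=Y+\sqrt\tau N''$, where $N''\sim\gamma_k$ is independent. Given residuals satisfying \eqref{eq:adm}, $Y_\tau$ is centered Gaussian with covariance at most $2I$. By concentration, $\E\int p\ge1-3\eta$.

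Given $\bX$, draw an independent copy $(R_i')$ of $(R_i)$, also independent of $g$, and define $\Ec'$ accordingly. Let $\Gamma$ be the $2k\times2k$ empirical second moment matrix of the $n$ vectors $(R_i,R_i')$. Given these vectors, $n^{-1/2}\sum_ig_i(R_i,R_i')$ is Gaussian with covariance $\Gamma$. Expanding $p^2$ and integrating over $g$ first gives
\begin{equation}\label{eq:second}
\E\int\frac{p^2}{\varphi}=\E\big[\one_{\Ec\cap\Ec'}\Psi\big],\qquad
\Psi=\int_{|y|\le q}\frac{\varphi_{\Gamma+\tau I}(y,y)}{\varphi(y)}\,dy .
\end{equation}

On $\Ec\cap\Ec'$, the matrix $\Gamma$ equals the empirical second moment of the independent bounded vectors $(\bar R_i,\bar R_i')$. The mean of the latter has diagonal blocks $\E\bar R\bar R^\top$ and off-diagonal blocks $\E\mu(X)\mu(X)^\top$. By \eqref{eq:cov} and \eqref{eq:nonlinear}, this mean is within $2\delta+6q^{-4}$ of $I$. By Hoeffding's inequality, each entry deviates from its mean by more than $\delta$ with probability at most $2\exp(-n\delta^2/(2q^4))=2e^{-q^3/2}$. Put $\beta=10q^{-4}$, which exceeds $2\delta+6q^{-4}+2k\delta+\tau$. Then the event
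$$
\mathcal D=\Ec\cap\Ec'\cap\{\|\Gamma+\tau I-I\|>\beta\}
$$
has probability at most $8q^2e^{-q^3/2}$.

On $(\Ec\cap\Ec')\setminus\mathcal D$ we have $\varphi_{\Gamma+\tau I}(y,y)\le(2\pi)^{-k}(1-\beta)^{-k}e^{-|y|^2/(1+\beta)}$. A Gaussian integral then gives
$$
\Psi\le(1+\beta)^{k/2}(1-\beta)^{-3k/2}\le e^{3k\beta}\le1+31q^{-3}.
$$
On $\mathcal D$ we use $\varphi_{\Gamma+\tau I}\le(2\pi)^{-k}(\det\Gamma)^{-1/2}$, which gives $\Psi\le e^{q^2}(\det\Gamma)^{-1/2}$. The two copies carry independent Gaussian noises, so \eqref{eq:det} applies to their $2k$ columns before normalization by $\Sigma^{-1/2}$. With \eqref{eq:detupper},
$$
\E[1/\det\Gamma]\le(\det\Sigma)^2(2/\sigma^2)^{2k}\le e^{10q^2}.
$$
By Cauchy--Schwarz, $\E[\one_{\mathcal D}\Psi]\le3q\,e^{6q^2-q^3/4}\le\eta$. This comparison of exponents is what permits an exponentially small $\sigma$.

Inserting these bounds in \eqref{eq:second},
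$$
\E\int\frac{(p-\varphi)^2}{\varphi}\le(1+31q^{-3}+\eta)-2(1-3\eta)+1\le36q^{-3},
$$
and so $\E\int|p-\varphi|\le6q^{-3/2}$. Since $p$ lies below the conditional density of $Y_\tau$, that density is within total variation $\int(\varphi-p)_+$ of $\varphi$. This proves \eqref{eq:local} for $Y_\tau$. Letting $\tau\downarrow0$ proves it for $Y$, by Fatou's lemma and lower semicontinuity of total variation under weak convergence.

Finally take $v=g/|g|$. The vector $X_v$ is a function of $(\bX,g)$ and has law $\gamma_d$, while $R_v=(\sqrt n/|g|)Y$. By \eqref{eq:local} and \eqref{eq:tv},
$$
\TV\big((X_v,R_v),\gamma_d\otimes\gamma_k\big)\le6q^{-3/2}+2\sqrt k\ \E\big||g|^2/n-1\big|\le6q^{-3/2}+2\sqrt{2k/n}.
$$
Averaging \eqref{eq:polya} over $v$ shows that $(X,R)$ is within $7q^{-3/2}$ of $\gamma_d\otimes\gamma_k$. Since $T=A^\top X+\Sigma^{1/2}R$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:definetti}]
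We make a block of rows nearly independent by the conditioning argument of \cite{mon,rt}. Put $Z_i=(X_i,T_i)$ and $F_j=(\xi,Z_1,\ldots,Z_j)$. The matrix with rows $Z_i$ is rotatable given $\xi$, so its rows are exchangeable given $\xi$. Let $J=2nq^{56}=2q^{73}$.

By \eqref{eq:capacity}, $I(U_i;T_i)\le3q^2$. Since the noise rows are independent of each other and of $(\xi,\bX,\bU)$,
$$
I(X_{>j};F_j)\le I(X_{>j};T_{\le j}\mid X_{\le j})+q\le I(U_{\le j};T_{\le j})+q\le3jq^2+q .
$$
The rows $X_i$ are independent, so $\sum_{i>j}I(X_i;F_j)\le I(X_{>j};F_j)$. By exchangeability the summands are equal. Hence, for $j\le J$,
\begin{equation}\label{eq:inputinfo}
I(X_{j+1};F_j)\le\frac{3Jq^2+q}{L-J}\le8q^{-54}.
\end{equation}

The sequence $I_j=I(Z_{j+1};F_j)$ is nonnegative and, by exchangeability, nondecreasing. For $j\le J$,
$$
I_j=I(X_{j+1};F_j)+I(T_{j+1};F_j\mid X_{j+1})\le8q^{-54}+I(U_{j+1};T_{j+1})\le4q^2 .
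$$
Dividing $[0,J]$ into $q^{56}$ intervals of length $2n$, we find $j\le J-2n$ with $I_{j+2n}-I_j\le4q^{-54}$. Fix this $j$ and write $F=F_j$.

Let $Q_F$ be the conditional law of $(Z_{j+1},\ldots,Z_{j+2n})$ given $F$, and let $\tilde\nu_F$ be that of $Z_{j+1}$. Almost surely $Q_F$ is rotatable: apply a countable dense set of orthogonal matrices acting on this block alone, and pass to weak limits. The chain rule and exchangeability give
$$
\E\,\mathrm{KL}\big(Q_F\,\big\|\,\tilde\nu_F^{\otimes2n}\big)=\sum_{i=0}^{2n-1}(I_{j+i}-I_j)\le8q^{-37}.
$$
Define $\nu_F$ as the law of $(X,U+\sigma N)$, where $X\sim\gamma_d$, the vector $U$ is drawn from the conditional law of $U_{j+1}$ given $F$ and $X_{j+1}=X$, and $N\sim\gamma_k$ is independent. We use a version of this conditional law supported in the ball of radius $e^q$. Then $\nu_F$ has the form required in Lemma~\ref{lem:maxwell}. It is obtained from $\tilde\nu_F$ by changing only the marginal of the first component, so \eqref{eq:inputinfo} gives
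$$
\E\,\mathrm{KL}\big(\tilde\nu_F^{\otimes2n}\,\big\|\,\nu_F^{\otimes2n}\big)=2n\,I(X_{j+1};F)\le16q^{-37}.
$$
By Pinsker's inequality and the triangle inequality, $\E\,\TV(Q_F,\nu_F^{\otimes2n})\le5q^{-37/2}$. This distance is therefore at most $1/n$ outside an event of probability $5q^{-3/2}$.

Off that event, Lemma~\ref{lem:maxwell} applies to $\nu_F$, and $\tilde\nu_F$ is within $1/n$ of $\nu_F$. Thus $\tilde\nu_F$ is within $8q^{-3/2}$ of the law of $(X,A_F^\top X+\Sigma_F^{1/2}N)$ for some $(A_F,\Sigma_F)$. These Gaussian laws are continuous in total variation as functions of their parameters. We may therefore take the first suitable pair in a fixed countable dense set, which makes the choice measurable. On the exceptional event take $(0,I)$.

The variable $F$ determines $\xi$. Let $(\xi',A,\Sigma)$ have the law of $(\xi,A_F,\Sigma_F)$. Averaging over $F$, the law of $(\xi,Z_{j+1})$ is within $13q^{-3/2}\le1/q$ of that of $(\xi',X,A^\top X+\Sigma^{1/2}N)$. By exchangeability the same holds for $(\xi,Z_1)$.
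\end{proof}

\end{document}
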